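# Completely Uncoupled Dynamics with Many Players: Bounded Memory for Almost Everybody, log log n Bits for Everybody

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *completely uncoupled* dynamic a player sees only his own actions and payoffs. We determine the order of the memory that such a dynamic needs when the number $n$ of players is large. Payoffs are noiseless and lie in $[0,1]$, and a bound on the number of actions and a small accuracy $\varepsilon$ are fixed. Memory is measured by the states of a stochastic automaton. The goal must be met almost surely in $1-\varepsilon$ of the periods.

We give a rule under which, in every game, all but a fraction $\delta$ of the players $\varepsilon$-best reply. It has one rate parameter, which must be small in terms of $n$, but it uses only $O(\log\log(1/\delta))$ bits however many players there are. For a Nash $\varepsilon$-equilibrium, $\Theta(\log\log n)$ bits are necessary and sufficient.

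Some dependence on $n$ is unavoidable: for small $\varepsilon$ and $\delta$, no single finite automaton works for all $n$, even in generic two-action games.

## 1 Introduction

A dynamic is *uncoupled* if no player makes use of the payoff functions of the others. Hart and Mas-Colell [11] showed that what such dynamics can achieve depends on what the players remember. For pure equilibria, the number of states required was studied by Babichenko [4], and the length of recall by Jaggard, Lutz, Schapira and Wright [13].

In a *completely uncoupled* dynamic a player does not see the other players at all, and is not told how many there are. The following results are the closest to ours.

- Regret testing leads to Nash $\varepsilon$-equilibrium most of the time in two-player games (Foster and Young [8]). A variant does so in generic $n$-player games (Germano and Lugosi [9]). There the length of the tests, and hence the memory, is chosen to fit the game.
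- In trial-and-error learning (Young [16]) a player remembers a mood, an action and an exact payoff. It leads to pure equilibrium most of the time in generic games that have one.
- Babichenko [3] maps out what finite memory can do. In particular, he gives finite-memory strategies that lead to Nash $\varepsilon$-equilibrium in $1-\varepsilon$ of the time without genericity (his Theorem 15). His constructions assume a bound $P$ on the number of players, and each player records a payoff table whose size is exponential in $P$.

The appeal of complete uncoupledness is that a small agent may be part of a system far too large for him to model. Memory that grows quickly with the system undermines this appeal. Two questions arise.

1. Is there one finite-memory strategy that works for every number of players?
2. If the strategy has to depend on $n$, must its *memory* grow with $n$, and how fast?

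We ask both questions also for a weaker goal, due to Babichenko, Papadimitriou and Rubinstein [6]: all but a fraction $\delta$ of the players should $\varepsilon$-best reply. For noiseless payoffs, boundedly many actions, small $\varepsilon$ and $\delta$, and almost sure success in $1-\varepsilon$ of the time, the answers are as follows.

1. No single finite automaton achieves even the weaker goal for all $n$, even in generic games (Theorem 1).
2. For the weaker goal the memory need not grow at all. It is enough to lower one rate parameter (Theorem 2). For Nash $\varepsilon$-equilibrium the memory must grow, but only like $\log\log n$ bits (Theorem 3 and Corollary 4).

| Who must $\varepsilon$-best reply | One automaton for all $n$ | Automaton may depend on $n$ |
|---|---|---|
| All but a fraction $\delta$ | impossible | $\Theta(\log\log\min\{n,1/\delta\})$ bits |
| Everybody | impossible | $\Theta(\log\log n)$ bits |

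The lower bounds allow unlimited time. They are therefore of a different kind from bounds on the speed of convergence, such as those implied by query complexity [15].

The proofs also answer a static question. A mixed action is *$k$-uniform* if its probabilities are multiples of $1/k$. Babichenko, Barman and Peretz [5] showed that $k$-uniform Nash $\varepsilon$-equilibria exist for $k=O(\log n)$. Arieli and Babichenko [2] showed that a constant $k$ suffices for the weaker goal, and left open whether it suffices for Nash $\varepsilon$-equilibrium. It does not: the correct order is $\sqrt{\log n}$ (Proposition 5).

Section 2 sets out the model. Section 3 states the impossibility result and Section 4 the possibility result. Section 5 treats Nash $\varepsilon$-equilibrium. The proofs are in Section 6, and Section 7 discusses the scope of the results.

## 2 The Model

### 2.1 The Game

There are $n$ players. Player $i$ has an action set $A^i$ with $2\le |A^i|\le m$, and a payoff function $u^i:\prod_j A^j\to[0,1]$, extended multilinearly to mixed actions. His *regret* at a mixed profile $x$ is
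$$\max_{b\in A^i}u^i(b,x^{-i})-u^i(x).$$
He *$\varepsilon$-best replies* if his regret is at most $\varepsilon$. The profile is an *$(\varepsilon,\delta)$-equilibrium* if at most $\delta n$ players have regret above $\varepsilon$. For $\delta<1/n$ this is a *Nash $\varepsilon$-equilibrium*.

### 2.2 The Dynamic Setup

The game is played repeatedly, and all players start together. In period $t$ player $i$ draws $a^i(t)$ from a mixed action $x^i(t)$. He then observes $a^i(t)$ and $u^i(a(t))$, and nothing else.

### 2.3 Strategy Mappings

An *automaton* has a finite set of states, an initial state, and a mixed action for each state. Its transition probabilities are Borel functions of the current state, the player's action and his payoff. The mixed action $x^i(t)$ is the one attached to the current state. Different players randomize independently.

An automaton with $S$ states has $\log S$ *bits* of memory, where $\log=\log_2$. As in Hellman and Cover [12], the transition probabilities are arbitrary and are not counted as memory.

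Following [3], a *finite-memory mapping* assigns an automaton to each action set. In any game, the profile of states is then a finite Markov chain.

### 2.4 Convergence and Genericity

A mapping *leads to $(\varepsilon,\delta)$-equilibrium in $1-\varepsilon$ of the time* in a game if, almost surely, the limit frequency of periods in which $x(t)$ is an $(\varepsilon,\delta)$-equilibrium is at least $1-\varepsilon$.

A property holds in *almost every game* if, for each number of players and each choice of action sets, the payoff functions for which it fails have Lebesgue measure zero.

## 3 Impossibility Result for an Unbounded Number of Players

**Theorem 1.** *Let $\varepsilon=1/2000$. No finite-memory mapping leads to $(\varepsilon,\varepsilon)$-equilibrium in $1-\varepsilon$ of the time in almost every game with two actions per player.*

Thus the bound on the number of players in [3] cannot be dropped, even if we excuse some of the players, some of the periods and all non-generic games.

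The games in the proof are easy to solve. Up to a rescaling and a perturbation of payoffs, they consist of matching pennies pairs and successive layers of players who wish to match a function of earlier players' actions. Using the cloning argument of [3], we show that a crowd of identical automata facing random payoffs cannot settle down. We then show that the resulting fluctuations cannot be tracked through arbitrarily many layers.

## 4 Possibility Result: Memory That Does Not Grow

**Theorem 2.** *For every $m\ge2$ and $0<\varepsilon<1$ there is a constant $C$ with the following property. For every $0<\delta\le 1/2$ there is a family $(\varphi_\lambda)_{0<\lambda<1}$ of finite-memory mappings, differing only in their transition probabilities, such that:*

1. *Every automaton has at most $C(\log(1/\delta))^{(m+1)/2}$ states.*
2. *For every $n$ there is $\lambda_n>0$ such that, for $\lambda<\lambda_n$, the mapping $\varphi_\lambda$ leads to $(\varepsilon,\delta)$-equilibrium in $1-\varepsilon$ of the time in every game with at most $n$ players and at most $m$ actions per player.*

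No genericity is assumed. The rule is a form of regret testing [8] in which discontent is contagious, as in [14, 16]. Signals travel along the influence graph of [3], and a resting phase extinguishes them, as in excitable media [10].

A player who fails a test makes everybody downstream choose a new mixed action. The difficulty is that bad profiles may outnumber good ones exponentially, while a test with bounded memory errs with constant probability. So after each new choice, every player calls exactly one *review*, in which everybody downstream tests again. A strongly connected group of $q$ players thus repeats its tests $q$ times, although none of its members can count to $q$.

## 5 Nash ε-equilibrium

Taking $\delta=1/(n+1)$ in Theorem 2 gives Nash $\varepsilon$-equilibrium with a polylogarithmic number of states. This is necessary, even with the additional information considered in [3].

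**Theorem 3.** *For every $m\ge2$ there is $\alpha>0$ such that the following holds for $\varepsilon\le 1/(8m)$. Suppose that each of $n$ players uses an automaton with fewer than $\alpha(\log n)^{(m-1)/2}$ states, which may depend on his action set, his index and $n$. Then there is a positive-measure set of $n$-player games, with at most $m$ actions per player, in which a Nash $\varepsilon$-equilibrium is never played.*

**Corollary 4.** *Fix $m\ge2$ and $0<\varepsilon\le1/(8m)$. Let $\delta\ge0$ and $\nu=\min\{n,1/\delta\}\ge3$. The least number of bits with which a mapping can lead to $(\varepsilon,\delta)$-equilibrium in $1-\varepsilon$ of the time, in all games with at most $n$ players and at most $m$ actions per player, lies between*
$$\tfrac{m-1}{2}\log\log\nu-O(1)\qquad\text{and}\qquad\tfrac{m+1}{2}\log\log\nu+O(1).$$

The lower bound counts only the mixed actions that a player must be able to use. Up to a constant factor in bits, therefore, learning an equilibrium takes no more memory than holding one's part of it. For the latter we have a sharp result.

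**Proposition 5.** *Fix $m\ge2$ and $0<\varepsilon\le 1/8$. There are constants $\alpha,C>0$ such that for all $n\ge2$:*

1. *If $k\ge C\sqrt{\log n}$, every $n$-player game with at most $m$ actions per player has a $k$-uniform Nash $\varepsilon$-equilibrium.*
2. *If $k<\alpha\sqrt{\log n}$, some $n$-player two-action game has none.*

## 6 Proofs

**Proof of Theorem 1.** Put $\varepsilon_0=1/1000$. In Steps 1–4 all actions and payoffs lie in $\{0,1\}$. We assume that an automaton with $S$ states leads to $(\varepsilon_0,\varepsilon_0)$-equilibrium in $1-\varepsilon_0$ of the time in all such games, and derive a contradiction. Write $\operatorname{Av}$ for a Cesàro limit. The limits we use exist because the chains are finite.

*Step 1: followers.* A *signal* of a game $\Gamma$ is a function $V$ of its action profile, and $V_t$ is its value in period $t$. A *follower* of a $\{0,1\}$-valued signal $f$ is an added player who receives 1 if his action equals $f$, and 0 otherwise. He does not affect the payoffs in $\Gamma$.

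Almost surely, a follower has regret above $\varepsilon_0$ with limit frequency at most $2\varepsilon_0$. Otherwise the chain of $\Gamma$ and the follower has a reachable recurrent class with a larger frequency. Replace the follower by many copies. With positive probability they all take the same finite path into that class. If there are enough copies, the long-run average fraction of players with regret above $\varepsilon_0$ then exceeds $2\varepsilon_0$, contrary to our assumption.

Let $\hat f_t$ be any fixed function of the states of $\Gamma$ in period $t$. Given the states, a best reply matches $f_t$ at least as often as $\hat f_t$ does. Hence, conditionally on any finite history of states and actions that has positive probability,
$$\operatorname{Av}\Pr(\text{follower's action}\ne f_t)\le \operatorname{Av}\Pr(\hat f_t\ne f_t)+3\varepsilon_0. \tag{1}$$

*Step 2: two signals with opposite best replies.* Let two automata play matching pennies. Choose a recurrent state $\omega$ of the pair, and a time at which it has positive probability. Call that time 0, and let $d$ be the period of $\omega$.

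Every game below consists of independent pairs together with followers. From now on we condition on all pairs being at $\omega$ at time 0. A *renewal* of a collection of pairs is a time $t\ge0$ at which all of them are at $\omega$.

Let $\Gamma_0$ be one pair, and let $f^0$ be the action of its first player. Along each residue class modulo $d$, the probability $\Pr(f^0_t=1)$ converges. If the limit is 0 or 1, the first player uses a pure action at all those times, so the pair is not at a Nash $\varepsilon_0$-equilibrium. Such residues therefore form a fraction at most $\varepsilon_0$.

Let $\Gamma_{k+1}$ consist of many disjoint copies of $\Gamma_k$. Let $f^{k+1}$ be the minimum of their signals $f^k$ for even $k$, and the maximum for odd $k$. On the remaining residues the limit probabilities stay strictly between 0 and 1. So we can choose the numbers of copies successively such that
$$\operatorname{Av}\Pr(f^k_t\ne v_k)\le2\varepsilon_0\qquad(k\ge1),$$
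where $v_k$ is 0 for odd $k$ and 1 for even $k$.

Every possible finite history of $\Gamma_k$, repeated in all copies, is a possible history of $\Gamma_{k+1}$ with the same signal values. Hence the set $R_k$ of states that a follower of $f^k$ can occupy at a renewal satisfies $R_k\subseteq R_{k+1}$. Fix $k\ge1$ with $R_k=R_{k+1}$. We assume $v_k=0$ and $v_{k+1}=1$. The other case is the same with the two actions exchanged.

Start a follower at a renewal in a state of $R_k$. By (1), with $\hat f$ constant, a follower of $f^k$ plays 1 with average probability at most $7\varepsilon_0$. Likewise, a follower of $f^{k+1}$ plays 0 with average probability at most $7\varepsilon_0$. Choose a multiple $T$ of $d$ so large that:

- both averages over the first $T$ periods are at most $8\varepsilon_0$, from every state of $R_k$;
- at every multiple of $T$, a renewal of $\Gamma_{k+1}$ has probability at least some $c_1>0$.

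*Step 3: a signal that does not settle.* Define the *error* of a signal by $e(V)=\min\operatorname{Av}\Pr(V_t\neq\hat V_t)$, where the minimum is over functions $\hat V$ of the states. The error of a vector of signals is at most the sum of their errors.

A *crowd* is a set of $M$ followers of one signal. Let $y_t$ be the fraction of the crowd that plays 1, and put $Z_t=\lfloor10y_t+\psi\rfloor$ for a constant $\psi\in[0,1)$. Given the states, $y_t$ has some mean $\bar y_t$ and standard deviation at most $1/(2\sqrt M)$. For a uniformly random $\psi$, the probability that $Z_t\ne\lfloor10\bar y_t+\psi\rfloor$ is at most $10\,\mathbb E|y_t-\bar y_t|$. Thus we can always fix $\psi$ so that
$$e(Z)\le5/\sqrt M. \tag{2}$$

Attach a crowd to $f^{k+1}$. Let $\tau$ be a multiple of $T$, and let $H$ be a history up to the start of period $\tau$ that ends in a renewal. Compare the true continuation with a fictitious one, denoted by a prime, in which the crowd follows $f^k$ from a renewal.

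Every signal sequence of length $T$ that is possible in the fictitious continuation has true probability at least some $c_0\in(0,1]$, independent of $M$. So every event concerning the crowd in these periods has true probability at least $c_0$ times its fictitious probability. For $0\le r<T$ put
$$D_r(H)=\mathbb E'[y_{\tau+r}\mid H]+\mathbb E[1-y_{\tau+r}\mid H].$$
Every member of the crowd starts in $R_k$, so the average of $D_r(H)$ over $r$ is at most $16\varepsilon_0$.

By Markov's inequality, each of the events $y_{\tau+r}<1/3$ and $y_{\tau+r}>2/3$ has true conditional probability at least $c_0(1-3D_r(H))$. For $s<\tau$ the value $Z_s$ is determined by $H$, and at least one of these two events forces $Z_{\tau+r}\ne Z_s$.

Call the period $\tau+r$ *useful* if $\mathbb E[D_r\mid\text{renewal at }\tau]\le1/6$. At least a fraction $1-96\varepsilon_0\ge0.9$ of the periods $\tau,\dots,\tau+T-1$ are useful. If $t$ is useful and $0\le s\le t-T$, then
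$$\Pr(Z_t\ne Z_s)\ge c:=c_0c_1/2.$$
The constant $c$ does not depend on $M$.

Put $\kappa=(10S)^{-2}$. Choose $g$ with $(1-c)^g\le\kappa/2$, then $M$ with $5g/\sqrt M\le1/100$, and then a multiple $L$ of $T$ with $2T/L\le\kappa/2$. Take $g$ disjoint copies of $\Gamma_{k+1}$ with its crowd, and let $V$ be the vector of their signals $Z$. Then $e(V)\le1/100$.

Divide time into *windows* $[jL,(j+1)L)$. The copies are independent, so in every window
$$\mathbb E\,\#\{(s,t): s,t\text{ useful},\ V_s=V_t\}\le2TL+(1-c)^gL^2\le\kappa L^2. \tag{3}$$
The windows and the useful periods are now fixed. Inequality (3) remains true when coordinates are added to $V$.

*Step 4: refinement.* Let $N(V)\in[1,L]$ be the long-run average, over windows, of the expected number of distinct values of $V$ in a window.

*Claim.* Suppose that $V$ satisfies (3) and $e(V)\le1/50$. Then one can add a crowd whose signal $Z$ has $e(Z)\le1/(500L)$ and $N((V,Z))\ge N(V)+1/5$.

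Starting from Step 3, we can apply the claim $5L$ times. This gives $N>L$, the desired contradiction.

To prove the claim, let $h$ be a uniformly random function from the range of $V$ to $\{0,1\}$. Add a crowd that follows $h(V)$, large enough for (2) to give the required error. The play of the old players does not depend on $h$. Let $z_t$ be the fraction of the new crowd that plays $h(V_t)$. By (1), for every $h$,
$$\operatorname{Av}\mathbb E(1-z_t)\le 1/50+3\varepsilon_0<0.03. \tag{4}$$

For $t$ in a window, let $t^*$ be the first period of that window with $V_{t^*}=V_t$. We show that, averaging also over $h$,
$$\mathbb E\sum_{t\text{ useful}}\bigl(z_{t^*}-\tfrac12\bigr)\le L/20. \tag{5}$$
By linearity it suffices to consider one follower. Condition on the values of $V$ in the window, and let $w_v$ be the number of useful periods with $V_t=v$. For each state $\sigma$, run a follower through the window from $\sigma$, and put
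$$X_\sigma=\sum_v w_v\Bigl(\mathbf 1\{\text{he plays }h(v)\text{ at the first occurrence of }v\}-\tfrac12\Bigr).$$
At that first occurrence, $h(v)$ is a fair coin independent of everything he has seen and done. The terms are thus martingale differences, and $X_\sigma$ has conditional second moment $\sum_vw_v^2/4$. By (3), $\mathbb E|X_\sigma|\le\sqrt\kappa L/2$.

The true follower's initial state may depend on $h$, but his sum can be coupled to equal $X_\sigma$ for that state. Its expectation is therefore at most $\sum_\sigma\mathbb E|X_\sigma|\le S\sqrt\kappa L/2=L/20$. This proves (5).

By (4) and (5), the quantity $L^{-1}\mathbb E\sum_{t\text{ useful}}(z_t-z_{t^*})$ has lower long-run average at least $0.45-0.03-0.05=0.37$. Also $|z_t-z_{t^*}|=|y_t-y_{t^*}|\le1$. So, with average probability at least $0.27$, a window contains a period $t$ with $|y_t-y_{t^*}|>1/10$.

Fix an $h$ for which this holds, and then fix $\psi$ as in (2). In such a window $V_t=V_{t^*}$ but $Z_t\ne Z_{t^*}$, so $(V,Z)$ takes more values than $V$. This proves the claim.

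*Step 5: positive measure.* Now take any automaton for two actions and payoffs in $[0,1]$. Let $K(r)$ be its vector of transition probabilities at payoff $r$.

Call $r$ *typical* if, for every $\zeta>0$, the following set has positive measure: all $r'$ such that $(r',K(r'))$ is within $\zeta$ of $(r,K(r))$ and $K(r')$ has the same zero entries as $K(r)$. Almost every $r$ is typical, because there are finitely many zero patterns and a Borel measure on Euclidean space is carried by its support.

Choose typical $r_0<1/4$ and $r_1>3/4$. Apply Steps 1–4 to the automaton that treats the payoffs $0,1$ as $r_0,r_1$. We obtain a game with payoffs in $\{r_0,r_1\}$ and a reachable recurrent class. Its stationary distribution gives mass above $\varepsilon_0$ to states in which more than $\varepsilon_0n$ players have regret above $\varepsilon_0/2$.

Perturb each payoff entry separately within the sets just described. The transition graph is unchanged, and the stationary distribution of the class and the regrets vary continuously. For small $\zeta$ the strict inequalities persist. This gives a positive-measure set of games in which the automaton fails. ∎

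**Proof of Theorem 2.** Put
$$\theta=\varepsilon/4,\qquad \rho=\theta/(4m),\qquad \beta=\varepsilon\delta/6.$$
Each player rounds his payoffs down to multiples of $\theta$. This changes regrets by at most $\theta$. From now on $u$ denotes the rounded game, and a player is *dissatisfied* if his regret in it exceeds $3\theta$.

Let $k$ be the least integer allowed by Lemma 6 below with $\gamma=\beta/2$. Let $X^i$ be the set of $k$-uniform mixed actions of player $i$ with all probabilities at least $\rho$. Put
$$K=(k+1)^{m-1},\qquad \eta=\frac{\beta}{10K},\qquad R=\Bigl\lceil\frac{\ln(m/\eta)}{2\rho\theta}\Bigr\rceil.$$
Then $|X^i|\le K$.

*The strategy.* Player $i$ holds a mixed action $x^i\in X^i$ and two flags, *due* (for a test) and *owing* (a review). He also has a mood: *quiet*, *testing*, *sending review*, *sending restart* or *resting*. The initial state is arbitrary.

Time is divided into blocks of $\lceil6/\varepsilon\rceil$ periods.

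- In period 1 of a block he plays uniformly at random, and remembers his action and payoff.
- In period 2 he repeats that action, unless he is sending review, in which case he plays uniformly at random.
- In period 3 he repeats the action of period 1, unless he is sending restart, in which case he plays uniformly at random.
- In all other periods he plays $x^i$.

A quiet or testing player *hears review* if his payoffs in periods 1 and 2 differ. He *hears restart* if his payoffs in periods 1 and 3 differ.

A *test* goes through the actions $b\in A^i$ in order. For each $b$ it runs a $\pm1$ walk from 0 until the walk reaches $\pm R$. The walk makes one step per block. If $a$ and $r$ are the action and payoff in the last period of the block, the step is $+1$ with probability
$$\frac12+\frac\rho2\left(r\Bigl(\frac{\mathbf 1\{a=b\}}{x^i(b)}-1\Bigr)-2\theta\right)\in[0,1].$$
If a walk reaches $+R$, the test ends. It is then failed with probability $1-\eta$ and passed otherwise. If all walks reach $-R$, it is passed.

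At the end of each block the player applies the first rule that fits his state.

| Rule | Situation | Transition |
|---|---|---|
| 0a | He hears a signal | He starts sending it (restart, if he hears both). |
| 0b | Testing | He advances the test. If it ends, he clears *due*; he becomes quiet if he passed and starts sending restart if he failed. |
| 1 | Sending | With probability $\lambda$ he starts resting. |
| 2 | Resting | With probability $\lambda^2$ he becomes quiet. |
| 3 | Quiet and due | With probability $\lambda^3$ he starts a test. |
| 4 | Quiet and owing | With probability $\lambda^4$ he clears *owing* and starts sending review. |
| 5 | Quiet | With probability $\lambda^5$ he starts sending restart. |

Whenever he starts sending review, he sets *due*. Whenever he starts sending restart, he clears *due*, sets *owing*, and draws a new $x^i$ uniformly from $X^i$.

The number of states is $O(KR)$, with constants depending on $m$ and $\varepsilon$. Since $k=O(\sqrt{\log(1/\delta)})$ and $R=O(\log(1/\delta))$, part 1 follows.

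*Tests and signals.* Say that $i$ *influences* $j\neq i$ if $u^j$ depends on the action of $i$. The *descendants* of $i$ are the players reachable from him in the influence graph, including himself.

A player hears a signal only if some sender of that signal influences him. Conversely, a quiet player who is influenced by a sender hears that signal with probability at least $m^{-2n}$ in each block. Indeed, it suffices that period 1 produces a profile witnessing the influence, and that only this sender then changes his action, in the required way.

Let $\pi^j(x)$ be the probability that $j$ passes a test while the profile stays at $x$. It depends only on the mixed actions of $j$ and of those who influence him. The steps of the walk for $b$ are independent, with mean $\rho(u^j(b,x^{-j})-u^j(x)-2\theta)$. If this mean has absolute value at least $\rho\theta$, the gambler's ruin formula bounds the probability of exiting against the drift by $e^{-2\rho\theta R}\le\eta/m$. Hence
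$$\pi^j\ge\eta\ \text{ always},\qquad \pi^j\ge1-\eta\ \text{ if }j\text{ has regret at most }\theta,\qquad \pi^j\le2\eta\ \text{ if }j\text{ is dissatisfied}. \tag{6}$$

*Step 1: the limit chain.* Fix the game, and observe the states between blocks. A profile of states has *level* 0 if somebody is testing or some quiet player is influenced by a sender. Otherwise its level is the least number of a rule among 1–5 that applies to some player. Profiles of level 5 are called *settled*.

At a positive level nothing changes until one of the coins in rules 1–5 succeeds. Delete the blocks at positive levels in which none succeeds, and call the result the *reduced chain*. As $\lambda\to0$, its transition matrix converges to that of the following *limit chain*.

- At level 0, one block is played with rules 1–5 switched off.
- At level $\ell\ge1$, one player is chosen uniformly among those to whom rule $\ell$ applies, and he makes its transition.

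Suppose that in the limit chain $i$ starts sending while everybody else is quiet. The chain stays at level 0 until exactly the descendants of $i$ are sending. Then they all start resting, and then they all become quiet. So the signal reaches each descendant exactly once. We call a player whom a restart signal reaches *restarted*.

Now consider a profile of level 4 with mixed actions $x$. An owing player $i$ calls a review, and his descendants become due. They test one at a time, and every failure restarts all descendants of the failing player.

If $j$ is still due, then neither he nor anybody who influences him has been restarted during this review. So he still passes with probability $\pi^j(x)$. The whole *review*, up to the next profile of level 4 or 5, therefore has the following description.

> The caller $i$ stops owing. Each descendant $j$ of $i$ tosses an independent coin that shows "pass" with probability $\pi^j(x)$. All descendants of players whose coins show "fail" become owing and draw independent uniform mixed actions.

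The limit chain reaches a settled profile almost surely from every state. To see this, note first that no test is started at levels 0–2. Running tests end almost surely, and a resting player becomes quiet only when nobody is sending or testing. So the chain reaches a level of at least 3. Each test started at level 3 clears a due flag and creates none, so the chain reaches a level of at least 4. Finally, in each review all coins pass with probability at least $\eta^n$, which lowers the number of owing players.

*Step 2: one component.* An *excursion* of the limit chain runs from one settled profile to the next. It consists of a restart by a uniformly chosen player $i$, followed by reviews.

Let $Q$ be a strongly connected component of the influence graph, and let $q=|Q|$. Let $U$ be the set of players outside $Q$ who have descendants in $Q$. Call $Q$ *bad* if more than $\beta q$ of its members are dissatisfied. This depends only on $x^U$ and $x^Q$. If $i\notin U\cup Q$, the excursion changes neither.

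*Claim.* If $i\in U\cup Q$, then $Q$ is bad at the end of the excursion with probability at most $\beta$.

First suppose that $Q$ has just been restarted and nobody in $U$ is owing. Then $x^U$ stays fixed, and only reviews called by members of $Q$ reach $Q$. So $Q$ goes through independent trials. In each trial it draws a uniform $y\in\prod_{j\in Q}X^j$, and it keeps $y$ if and only if all members pass in all $q$ reviews. Hence the final profile has probability proportional to $w(y)^q$, where
$$w(y)=\prod_{j\in Q}\pi^j(y,x^U).$$

Put $g=\lfloor\beta q/2\rfloor$ and $d=\lfloor\beta q\rfloor+1-g$. Then $d\ge1$ and $d\ge\beta q/2\ge g$. Apply Lemma 6 to the game on $Q$ with $x^U$ fixed. It gives a profile $y^*$ in which at most $g$ members have regret above $\theta$. By (6), and since $\eta\le\beta/10$,
$$w(y^*)\ge\eta^g(1-\eta)^q\ge\eta^ge^{-4\eta d/\beta}\ge\eta^g2^{-d}.$$
A bad $y$ has $w(y)\le(2\eta)^{g+d}$, so $w(y)/w(y^*)\le(8\eta)^d\le8\eta$. There are at most $K^q$ profiles. The trials therefore end badly with probability at most
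$$(8K\eta)^q\le8K\eta. \tag{7}$$

If $i\in Q$, this proves the claim. If $i\in U$, let $\sigma$ be the number of the first review after which nobody in $U$ is owing. That review is called by a member of $U$, so it reaches all of $Q$. Nobody in $U$ fails in it, so it leaves $x^U$ unchanged. Nobody in $U$ owes again during the excursion.

The event $\sigma=s$ is determined by the history before review $s$, its caller, and the coins of $U$ in it. Given these, a bad $Q$ escapes being restarted with probability at most $2\eta$, by (6). Summing over $s$, the probability that $Q$ is bad before review $\sigma$ and is not restarted in it is at most $2\eta$.

In every other case, $Q$ can end badly only if it is restarted in review $\sigma$ or later. At the first such restart, (7) applies. The total probability is at most $2\eta+8K\eta\le\beta$, which proves the claim.

Take any stationary distribution of the limit chain observed at settled profiles, and let $p$ be the probability that $Q$ is bad. With $a=|U\cup Q|/n$, the claim gives $p\le(1-a)p+a\beta$. So $p\le\beta$. Summing over components, the expected fraction of dissatisfied players is at most $2\beta$.

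*Step 3: small $\lambda$.* A stationary distribution $\mu_\lambda$ of the chain of blocks is obtained from a stationary distribution $\nu_\lambda$ of the reduced chain by weighting each profile with its mean holding time. All settled profiles have the same mean holding time, which is at least $\lambda^{-5}/n$. Every other profile has mean holding time at most $\lambda^{-4}$.

Let $\lambda\to0$ along a sequence on which $\nu_\lambda$ converges, say to $\nu_0$. Then $\nu_0$ is stationary for the limit chain. By Step 1 it gives positive mass to the settled profiles. Hence $\mu_\lambda\to\nu_0(\cdot\mid\text{settled})$, and Step 2 applies to this limit.

By compactness, for all small $\lambda$ the expected fraction of dissatisfied players is at most $3\beta$ under *every* stationary $\mu_\lambda$. By Markov's inequality, this fraction exceeds $\delta$ with probability at most $3\beta/\delta=\varepsilon/2$. Almost surely the chain enters a recurrent class, and the frequencies of blocks converge to the stationary distribution of that class. The three signalling periods take up at most a further $\varepsilon/2$ of the time.

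Finally, there are finitely many rounded games with at most $n$ players, so one threshold $\lambda_n$ serves them all. ∎

The next lemma follows the sampling approach of [2, 5], with finer rounding. The entropy step is the known tensorization of strong data-processing inequalities, which goes back to Ahlswede and Gács [1].

**Lemma 6.** *Let $0<\theta\le1$, $0<\gamma\le1/2$, $\rho=\theta/(4m)$ and*
$$k\ge\max\Bigl\{1/\rho,\ m\theta^{-3/2}\sqrt{8\ln((m+1)/\gamma)}\Bigr\}.$$
*Every game with at most $m$ actions per player has a $k$-uniform profile, with all probabilities at least $\rho$, in which at most a fraction $\gamma$ of the players have regret above $\theta$.*

**Proof.** Let $x$ be a Nash equilibrium of the game in which every action must have probability at least $2\rho$. In the original game, all regrets at $x$ are at most $2\rho m=\theta/2$.

Round each $x^i$ independently, as follows. Cut $[0,1)$ into intervals of lengths $x^i(b)$. Place $k$ points at spacing $1/k$ with a uniform random shift, and let $Y^i(b)$ be the fraction of points in interval $b$. Then $\mathbb EY^i=x^i$, and $kY^i(b)$ is the floor or the ceiling of $kx^i(b)$. In particular $Y^i(b)\ge\rho$.

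Let $\mu^i$ be the law of $Y^i$, and let $D$ denote relative entropy. If $\mu'$ is a law on the support of $\mu^i$ with mean $z$, then $|z(b)-x^i(b)|\le\|\mu'-\mu^i\|_{TV}/k$. By Pinsker's inequality,
$$D(z\,\|\,x^i)\le\sum_b\frac{(z(b)-x^i(b))^2}{x^i(b)}\le\kappa\,D(\mu'\,\|\,\mu^i),\qquad \kappa:=\frac{m}{4\rho k^2}=\frac{m^2}{\theta k^2}. \tag{8}$$

Let $f$ be a $[0,1]$-valued function of action profiles, extended multilinearly. Let $E$ be the event $f(Y)\ge f(x)+\theta/4$, and suppose that $\Pr(E)>0$. Draw $Y$ conditionally on $E$, and then draw a pure profile $a$ from $Y$. Write $\mathcal L$ for laws in this experiment. Then
$$\begin{aligned}
D(\mathcal L(a)\,\|\,x)&=\sum_i\mathbb E\,D(\mathcal L(a^i\mid a^{<i})\,\|\,x^i)\\
&\le\kappa\sum_i\mathbb E\,D(\mathcal L(Y^i\mid a^{<i})\,\|\,\mu^i)\\
&\le\kappa\sum_i\mathbb E\,D(\mathcal L(Y^i\mid Y^{<i})\,\|\,\mu^i)=\kappa\ln\frac1{\Pr(E)}.
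\end{aligned}$$
The equalities are the chain rule, and the first inequality is (8). The second is convexity, since $Y^i$ and $a^{<i}$ are independent given $Y^{<i}$.

On the other hand, $\mathbb Ef(a)\ge f(x)+\theta/4$. By Pinsker's inequality the left side is at least $\theta^2/8$. Hence
$$\Pr(E)\le e^{-\theta^3k^2/(8m^2)}\le\gamma/(m+1).$$

Apply this to $1-u^j$ and to the functions $u^j(b,\cdot)$ for $b\in A^j$. Player $j$ has regret above $\theta$ at $Y$ with probability at most $\gamma$. So some realization of $Y$ has at most a fraction $\gamma$ of such players. ∎

**Proof of Theorem 3.** By lowering $\alpha$ we may assume that $n$ is large. Put $b=\lfloor(\log n)/(2m)\rfloor$, and give players $1,\dots,b$ exactly $m$ actions each.

The mixed actions with all probabilities at least $1/(2m)$ form a simplex of dimension $m-1$. By a volume comparison, covering it by sup-norm balls of radius $96m/\sqrt b$ takes at least $c\,b^{(m-1)/2}$ balls, where $c=c(m)>0$. So for small $\alpha$ and each $i\le b$, some point $p^i$ of this simplex is farther than $96m/\sqrt b$ from every mixed action of player $i$'s automaton.

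Take the game of Lemma 7 below, and pad it to $n$ players with dummies. The automata cannot play a Nash $1/(4m)$-equilibrium of it. Now perturb the payoffs by at most $1/(16m)$. Every Nash $\varepsilon$-equilibrium of the perturbed game is a Nash $1/(4m)$-equilibrium of the original one, so it is never played either. ∎

In the next lemma, the use of exponentially many observers is from [2, Proposition 1]. We feed their reports back to the observed players, using the reconstruction argument of Dinur and Nissim [7].

**Lemma 7.** *Let $b$ be sufficiently large, and let $p^1,\dots,p^b$ be mixed actions on $m$ actions with all probabilities at least $1/(2m)$. There is a game with at most $4^{mb}$ players, in which players $1,\dots,b$ have $m$ actions and the others have two, such that every Nash $1/(4m)$-equilibrium $x$ satisfies $\|x^i-p^i\|_\infty\le96m/\sqrt b$ for some $i\le b$.*

**Proof.** Call players $1,\dots,b$ the *centers*. For a tuple $s=(s^1,\dots,s^b)$ of sets of actions and a mixed profile $z$ of the centers, put $N_s(z)=\sum_iz^i(s^i)$.

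There are $J=2^{mb}(b+1)$ pairs $(s,t)$ with $t\in\{0,\dots,b\}$. For each pair create a *committee* of $M$ players, where $M$ is the least odd integer above $8\ln(16J)$. For large $b$ the total number of players is at most $4^{mb}$.

A member of committee $(s,t)$ answers yes or no. He receives 1 if he correctly says whether $N_s(a)\ge t$ for the centers' realized actions $a$, and 0 otherwise. The committee's *verdict* is the majority answer.

Call $z$ *consistent* with the verdicts if the verdict of $(s,t)$ is yes whenever $N_s(z)\ge t+\sqrt b$, and no whenever $N_s(z)\le t-\sqrt b$. For each list of verdicts fix a consistent profile $\hat z$, or an arbitrary profile if none is consistent. Put $h=48/\sqrt b$. Center $i$ receives 1 if his action $a^i$ satisfies $\hat z^i(a^i)\le p^i(a^i)+h$, and 0 otherwise. This defines the game.

Let $x$ be a Nash $1/(4m)$-equilibrium. The variance of $N_s(a)$ is at most $b/4$. So if $|N_s(x)-t|\ge\sqrt b$, Chebyshev's inequality shows that the answer indicated by $x$ pays at least $3/4$, and the other answer at most $1/4$. Each member then gives the other answer with probability at most $1/(2m)\le1/4$.

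By Hoeffding's inequality, the verdict of such a committee is wrong with probability at most $e^{-M/8}$. Thus $x$ is consistent with the verdicts with probability at least $15/16$.

When $x$ is consistent, so is $\hat z$. Then $N_s(x)-N_s(\hat z)<2\sqrt b+1$ for every $s$, since otherwise some committee $(s,t)$ would have both verdicts. Take $s^i$ to be the set of actions on which $x^i$ exceeds $\hat z^i$. This gives
$$\sum_{i\le b}\|x^i-\hat z^i\|_{TV}\le3\sqrt b.$$
For some center $i$, the expectation of his term on this event is at most $3/\sqrt b$. By Markov's inequality, $\|x^i-\hat z^i\|_\infty\le h$ with probability at least $7/8$.

Some action $a_0$ of this center has $x^i(a_0)\le p^i(a_0)$, so it pays at least $7/8$. An action $a_1$ with $x^i(a_1)>p^i(a_1)+2h$ would pay at most $1/8$. His regret would then be at least $\frac34\cdot\frac1{2m}>\frac1{4m}$. So $x^i\le p^i+2h$ in every coordinate, which gives $\|x^i-p^i\|_\infty\le2mh$. ∎

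**Proof of Corollary 4.** For the upper bound, apply Theorem 2 with $\max\{\delta,1/(n+1)\}$ in place of $\delta$. For the lower bound, apply Theorem 3 to games with $\lceil\nu\rceil-1$ players. In these games every $(\varepsilon,\delta)$-equilibrium is a Nash $\varepsilon$-equilibrium. ∎

**Proof of Proposition 5.** Part 1 is Lemma 6 with $\theta=\varepsilon$ and $\gamma=1/(n+1)$.

For part 2, by lowering $\alpha$ we may assume that $n$ is large. Put $b=\lfloor(\log n)/4\rfloor$. For small $\alpha$, some point of $[1/4,3/4]$ is farther than $192/\sqrt b$ from every multiple of $1/k$. Apply Lemma 7 with two actions and this point as every $p^i$, and pad the game with dummies. ∎

## 7 Discussion

1. Theorems 1 and 2 separate memory from patience. For fixed $\delta$, a larger society does not call for more states, but the transition probabilities cannot all stay fixed. If small probabilities had to be generated from fair coins, they would cost additional states.

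2. The rule of Theorem 2 is slow, and we claim no bound on its waiting time. No rule can be fast in all games: for small constants $\varepsilon$ and $\delta$, finding an $(\varepsilon,\delta)$-equilibrium of a two-action game requires $2^{\Omega(n)}$ payoff queries [15, Corollary 1.9].

3. The rule relies on a common starting time, and on the fact that repeating an action profile repeats the payoffs. It does not cover noisy payoffs. For fixed $\delta$ it also does not promise that any particular player is among those who $\varepsilon$-best reply.

4. Theorem 1 uses the almost sure requirement of [3]. We do not know whether a single automaton can achieve the weaker goal for all $n$ with probability $1-\varepsilon$.

5. Corollary 4 leaves a factor of order $\log\nu$ between the bounds on the number of states. This factor is the counter used in the test. Whether it can be removed is open.
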